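# Overlaps of Order $\varepsilon^{-1/2}$ Determine Distribution-Specific Learning Curves

Claude

*Autonomous unpublished manuscript*

We study the learning of a concept from noiseless random examples when the domain distribution is known. Schuurmans asked which property of a concept space governs its learning curves in this setting, and doubted that a tight general theory exists. We determine how much information such a theory needs. An *overlap of order $r$* is the probability of an intersection of at most $r$ concepts. We prove that these overlaps determine the sample size needed for error of order $\varepsilon$ to within a factor

$$\Theta\Big(\log\Big(e+\frac1{\varepsilon r^2}\Big)\Big),$$

and no better. Thus order $\varepsilon^{-1/2}$ is necessary and sufficient for a tight theory. Above this order, the factor and the relative change in error can both be brought arbitrarily close to one. The upper bounds hold for every learner and every target, with no assumption on the size or dimension of the class. We also determine the worst case price of label noise, prove a universality theorem for spaces whose overlaps agree only approximately, and show that no fixed order decides whether a learning curve is rational.

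## 1. INTRODUCTION

A learning curve records the expected error of a learner against the number of training examples. Cohn and Tesauro [7] observed that one network architecture can produce rational curves on continuous inputs and exponential curves on binary inputs. Schuurmans [19] approached this contrast by holding the target and the distribution fixed as the sample grows. The distribution-free side of his program was continued by Antos and Lugosi [1]. It led to the trichotomy of Bousquet *et al.* [4] and to its agnostic counterpart [9].

Those results describe the hardest distribution. To predict the curve of a particular problem, one must study a *concept space*: a class together with a distribution.

### 1.1. *Issue*

The obvious structure on a concept space is the distance $\mathrm P(c\triangle c')$, and the standard general bounds are expressed through it. In the last section of [19], Schuurmans argues that density in this metric is too crude a criterion. He calls for a notion of "density from all sides," and questions whether any general theory can be tight.

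We make this question precise. Distances describe concepts two at a time, and one can also describe them $r$ at a time, through the probabilities of their intersections. Suppose two spaces have the same description of order $r$. How different can their learning curves be? The answer is the best accuracy available to any theory built from that description.

It is not evident that a moderate $r$ should help. A learner must weigh a number of concepts that is exponential in the sample size. Moreover, two spaces with the same description may have unrelated domains.

### 1.2. *Results*

Our results take the form of transfers. A learner for one space is converted into a learner for the other, with a guarantee for each target.

In Section 3 we show (Theorem 1) that if two spaces agree to order $r$, then error $\varepsilon$ from $t$ examples in one becomes error

$$(1+\delta)\varepsilon+O_\delta(r^{-2})$$

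from $(1+\delta)t$ examples in the other, once $t$ exceeds a constant depending on $\delta$. If the spaces agree only within a tolerance $\xi$, the last term becomes $O_\delta(1/r+\xi)$. Neither term grows with $t$ or with the class.

In Section 4 we find the whole trade-off. Agreement to order $r$ transfers error $\varepsilon$, up to a constant, at a cost of $O(\log(e+1/(\varepsilon r^2)))$ in sample size (Theorem 4). This is optimal (Theorem 5). The main step concerns a single space: label noise of rate $\eta\le 1/4$ costs only a factor $O(\log(e+\eta/\varepsilon))$ (Theorem 3). That factor is also optimal.

In Section 5 we return to the forms of convergence studied in [19]. Order two decides whether exponential convergence is possible. In contrast, for every $r$ there are spaces that agree to order $r$ and have worst case curves $1/t$ and $(\log t)/t$ (Theorem 7). We also show that, for networks with many small input weights, binary and continuous inputs have the same optimal curves down to any fixed error level.

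### 1.3. *Significance and Related Work*

Benedek and Itai [3] bound the distribution-specific sample complexity by covering numbers, with a gap of order $1/\varepsilon$. Local entropy [5, 14] and the shell decomposition of Haussler *et al.* [10] sharpen the upper bounds. Haussler and Opper [11] give metric bounds on cumulative log loss. Metric methods can narrow the gap to logarithmic factors, and the case $r=2$ of Theorem 4 is close to what they provide. Our results show that one logarithm is unavoidable for all such methods, and identify the data that remove it. We know of no earlier comparison of arbitrary noiseless concept spaces that is tight to a constant factor.

The replica calculations of statistical mechanics [20] use the input distribution only through the joint labels of finitely many concepts. Theorem 1 shows that this information suffices for optimal learning in every concept space. Rigorous universality results such as [13, 16] concern models built on linear measurements of the input. Theorem 1 needs no such structure.

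Hopkins *et al.* [12] convert noiseless learners into noise-tolerant ones in great generality, at a cost polynomial in $1/\varepsilon$. Theorem 3 gives the optimal cost for random noise under a known distribution.

Several of our tools are borrowed. Replacing one example at a time is Lindeberg's method [13, 16]. Its one-sided form is the tensorization of the "less noisy" order of channels [8, 18]. Probing a posterior with extra noisy observations is standard in Bayesian inference [2]. Lemma 8 is a case of Catoni's localization [6]; see also [17]. Polynomial approximation of entropy and moment matching come from the estimation of functionals [21]. The square root has the same source, Chebyshev polynomials, as the one in the approximate inclusion–exclusion of Linial and Nisan [15].

## 2. FORMAL MODEL

A *concept space* $\mathsf C=(X,\mathrm P,(c_i)_{i\in\Lambda})$ is a probability space with an indexed family of measurable sets, which we identify with their indicators. Put $d(i,j)=\mathrm P(c_i\triangle c_j)$. An *example* of target $i$ is a pair $(x,c_i(x))$ with $x\sim \mathrm P$. In an *$\eta$-noisy example* the label is flipped independently with probability $\eta$. Examples are noiseless unless we say otherwise.

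A *$t$-example learner* is a measurable map $L:(X\times\{0,1\})^t\times X\to[0,1]$. It may depend on the space and on the noise rate. Given a sample $S$, its hypothesis is the set where $L(S,\cdot)$ exceeds a uniform random threshold. We write $\operatorname{err}(L,i)$ for the expected distance from this hypothesis to $c_i$. Logarithms are natural.

DEFINITION 1 (Agreement). Two spaces $\mathsf C,\mathsf C'$ with the same index set *agree to order $r$* if

$$\mathrm P\Big(\bigcap_{i\in U}c_i\Big)=\mathrm P'\Big(\bigcap_{i\in U}c_i'\Big)\qquad\text{whenever }1\le|U|\le r.$$

They agree to order $r$ *within $\xi$* if, for any $r$ indices, the two joint laws of the $r$ labels are at total variation distance at most $\xi$.

By inclusion–exclusion, the first notion is the case $\xi=0$ of the second. We always take $r\ge2$. Agreement to order two implies $d=d'$. Conversely, if $d=d'$, then the spaces $(c_i\triangle c_{i_0})$ and $(c_i'\triangle c_{i_0}')$ agree to order two, and they pose the original learning problems. Primes will refer to $\mathsf C'$.

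A *prior* $Q$ is a finitely supported distribution on $\Lambda$. Write $\theta\sim Q$ for the random target and $Q(x)=\sum_iQ(i)c_i(x)$. For an observation $W$, let $Q_W$ be the posterior. With $p=Q_W(x)$ for a fresh point $x$, put

$$B(W)=\mathrm E\min(p,1-p),\qquad G(W)=\mathrm E\,2p(1-p).$$

The Bayes error $B$ is the least average error attainable from $W$. The Gibbs error $G$ is the mean distance from $\theta$ to a draw from $Q_W$. We have $B\le G\le 2B$ and $G\le1/2$. We write $B(t),G(t)$ when $W$ consists of $t$ examples, and $B_\eta(t),G_\eta(t)$ when these are $\eta$-noisy.

By Jensen's inequality, the mean of a concave function of $Q_W$ does not increase when information is added to $W$. We use this monotonicity freely. Bounds that hold for all priors give bounds for individual targets:

LEMMA 1. *Fix a noise rate $\eta\ge0$, a sample size $T$, and $\varphi:\Lambda\to\mathbb R$. If $B_\eta(T)\le\sum_iQ(i)\varphi(i)$ for every prior $Q$, then some $T$-example learner has error at most $\varphi(i)$ on every target $i$.*

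All lemmas are proved in Appendix A.

Let $h$ be the binary entropy function, and for $0\le\eta<1/2$ put

$$J_\eta(p)=h(\eta+(1-2\eta)p)-h(\eta),\qquad \mathcal J_\eta(Q)=\mathrm E_xJ_\eta(Q(x)).$$

Then $\mathcal J_\eta(Q)$ is the mutual information between $\theta$ and one $\eta$-noisy example. If $V$ consists of $n$ fresh $\eta$-noisy examples, the chain rule and monotonicity give

$$n\,\mathrm E\mathcal J_\eta(Q_{W,V})\le I(\theta;V\mid W)\le n\,\mathrm E\mathcal J_\eta(Q_W).\tag{1}$$

We describe these functions through their second derivatives. Let $v(p)=p(1-p)$. For bounded measurable $R$, define

$$\Phi[R](p)=\int_0^1\big(\min(p,s)-ps\big)\frac{R(s)}{v(s)}\,ds.$$

This function vanishes at $0$ and $1$ and has second derivative $-R/v$. The kernel is concave in $p$ and lies in $[0,v(s)]$. Hence, if $R\ge0$, then $\Phi[R]$ is concave and $0\le\Phi[R]\le\int_0^1R$. Differentiation gives $\Phi[v]=v/2$ and

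$$J_\eta=\Phi\Big[\frac v{v+a}\Big],\qquad a=a(\eta)=\frac{\eta(1-\eta)}{(1-2\eta)^2}.\tag{2}$$

For $\eta\le1/4$ we have $\eta\le a\le3\eta$.

## 3. BASIC COMPARISON

We begin with errors large enough that the two spaces have almost the same curves.

THEOREM 1 (High Order UB). *For each $\delta\in(0,1)$ there is a constant $K_\delta$ with the following property. Let $\mathsf C,\mathsf C'$ agree to order $r$ within $\xi$. Put $\zeta=32/r^2$ if $\xi=0$, and $\zeta=1/r+\xi$ otherwise. If $t\ge K_\delta$ and $T\ge(1+\delta)t$, then for every $t$-example learner $L$ for $\mathsf C$ there is a $T$-example learner $L'$ for $\mathsf C'$ such that*

$$\operatorname{err}(L',i)\le(1+\delta)\operatorname{err}(L,i)+K_\delta\,\zeta\qquad\text{for all }i\in\Lambda.$$

*Proof.* We first compare information and then recover error from it. For a channel $Z$ with input $\theta$, let $\mathcal J_Z(Q)=I(\theta;Z)$ under the prior $Q$.

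LEMMA 2. *Suppose $\mathcal J_{Z'}-\mathcal J_Z$ is the sum of a concave function and a function with values in an interval of length $\omega$. Let $S$ and $S'$ consist of $s$ independent uses of $Z$ and $Z'$, and let $V$ be independent of them given $\theta$. Then*

$$I(\theta;V\mid S')\le I(\theta;V\mid S)+s\omega.$$

LEMMA 3. *Under the hypothesis of the theorem, $|\mathcal J_\eta(Q)-\mathcal J'_\eta(Q)|\le\zeta$ for all priors $Q$ and all $\eta\in[0,1/2)$.*

Fix a prior. Let $S_s,S_s'$ be noiseless samples of size $s$ from the two spaces. Define the nonincreasing functions

$$f_\eta(s)=\mathrm E\mathcal J_\eta(Q_{S_s}),\qquad f'_\eta(s)=\mathrm E\mathcal J'_\eta(Q_{S'_s}).$$

Take $V$ to be $n$ examples from $\mathsf C'$ with noise $\eta$. They can be simulated from $n$ noiseless ones. So (1) and Lemmas 2 and 3 give

$$nf'_\eta(s+n)\le I(\theta;V\mid S'_s)\le I(\theta;V\mid S_s)+2s\zeta\le nf_\eta(s)+(n+2s)\zeta.$$

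The same holds with the spaces exchanged. Therefore, if $s+n\le2t$,

$$|f'_\eta(s+n)-f_\eta(s)|\le f_\eta(s)-f_\eta(s+2n)+(1+4t/n)\zeta.\tag{3}$$

The Bayes error is nearly a linear combination of these quantities.

LEMMA 4. *For each $\rho>0$ there are finitely many $\eta_j\in(0,1/2)$ and $b_j\in\mathbb R$ such that*

$$\Big|\sum_jb_jJ_{\eta_j}(p)-\min(p,1-p)\Big|\le\rho\min(p,1-p)\qquad(0\le p\le1).$$

Take $\rho=\delta/4$ and put $F=\sum_j|b_j|f_{\eta_j}$. Each $J_{\eta_j}$ is Lipschitz and vanishes at $0$ and $1$. Hence there is a positive integer $N$, depending only on $\delta$, with $F(t)\le N\rho B(t)$.

Let $t\ge2N/\delta$ and $n=\lfloor\delta t/(2N)\rfloor$, so that $t/n\le4N/\delta$. Among the $N$ values $s=t,t+2n,\dots,t+2(N-1)n$, one satisfies $F(s)-F(s+2n)\le\rho B(t)$. For this $s$, (3) gives

$$(1-\rho)B'(s+n)\le\sum_jb_jf'_{\eta_j}(s+n)\le(1+2\rho)B(t)+\Big(1+\frac{16N}\delta\Big)\zeta\sum_j|b_j|.$$

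We have $s+n\le T$ and $(1+2\rho)/(1-\rho)\le1+\delta$. Thus $B'(T)\le(1+\delta)B(t)+K_\delta\zeta$ for every prior. Since $B(t)\le\sum_iQ(i)\operatorname{err}(L,i)$, Lemma 1 completes the proof. ∎

## 4. EXACT TRADE-OFF

Theorem 1 gives no guarantee below error $r^{-2}$. To go further, we show that overlaps of order $r$ control learning with noise of rate about $r^{-2}$. We then determine what that noise costs.

### 4.1. *Noisy Examples*

Let $k=\lfloor r/2\rfloor$, and define $\eta_r$ by $a(\eta_r)=1/(4k^2)$. Then $\eta_r\le\min\{1/4,\,9/(4r^2)\}$.

PROPOSITION 2 (Noisy UB). *If $\mathsf C,\mathsf C'$ agree to order $r$ and $\eta=\eta_r$, then for every prior and every $n$,*

$$G'_\eta(4n)\le G_\eta(n)+e^{-n/2}.$$

*Proof.* At this noise rate, the curvature of $J_\eta$ is within a factor of two of a polynomial.

LEMMA 5. *For $a=a(\eta_r)$ there is a function $R$ such that $\Phi[R]$ is a polynomial of degree at most $r$ and*

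$$\frac12\cdot\frac v{v+a}\le R\le\frac v{v+a}.$$

The moment $\mathrm E_xQ(x)^j$ is an average of overlaps of order $j$. So $\Phi[R](Q(x))$ has the same mean in both spaces, and

$$\mathcal J'_\eta(Q)-\tfrac12\mathcal J_\eta(Q)=\mathrm E_{x'}\big(J_\eta-\Phi[R]\big)(Q(x'))+\mathrm E_x\big(\Phi[R]-\tfrac12J_\eta\big)(Q(x)).$$

Both terms are concave in $Q$, by (2) and Lemma 5.

Let $Z'$ be an $\eta$-noisy example from $\mathsf C'$. Let $Z$ be an $\eta$-noisy example from $\mathsf C$, erased with probability $1/2$. Lemma 2 applies with $\omega=0$ and $s=4n$. Taking $V$ to be one example from $\mathsf C$ with noise $\nu$, we get

$$\mathrm E\mathcal J_\nu(Q_{S'})\le\mathrm E\mathcal J_\nu(Q_S).$$

As $\nu\to1/2$, (2) shows that $4a(\nu)J_\nu\to2v$ uniformly. Hence $G(S')\le G(S)$. Since $d=d'$, the left side is $G'_\eta(4n)$. By Hoeffding's inequality, $S$ has fewer than $n$ unerased examples with probability at most $e^{-n/2}$. ∎

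THEOREM 3 (Price of Noise). *Let $0<\eta\le1/4$, $0<\varepsilon<1$, $t\ge2\log(1/\varepsilon)$, and $T\ge800\,t\log(e+\eta/\varepsilon)$. In any concept space, for every $t$-example learner $L$ there is a learner $L^*$ using $T$ $\eta$-noisy examples such that*

$$\operatorname{err}(L^*,i)\le161\big(\operatorname{err}(L,i)+\varepsilon\big)\qquad\text{for all }i\in\Lambda.$$

*Proof.* Fix a prior. Put $\bar\varepsilon=B(t)+\varepsilon$ and $\ell=\log(e+\eta/\varepsilon)$. By Lemma 1 it suffices to prove $B_\eta(T)\le161\bar\varepsilon$. We first bring the error down to the noise rate, at constant cost.

LEMMA 6. $B_\eta(5t)\le3B(t)+e^{-t/2}+96\eta$.

If $\eta\le\bar\varepsilon$, this finishes the proof. So assume $\eta>\bar\varepsilon$. Let $W$ be a sample of $5t$ noisy examples and let $g$ be its Bayes classifier. The average error of $g$ is at most $99\eta$.

Let $O_s$ consist of $W$ and $s$ further noisy examples, and put $\beta=\lceil48t\ell\rceil$. Tilt the posterior toward the true target:

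$$\pi_s(j)\propto Q_{O_s}(j)\,e^{-\beta d(\theta,j)},\qquad A_s=\mathrm E\sum_j\pi_s(j)\,d(\theta,j).$$

Together with $g$, a draw from $\pi_s$ leaves little uncertainty about which of the $s$ labels were flipped. Resolving that uncertainty would give a noiseless sample. This observation produces a contraction.

LEMMA 7. *For $t<s\le2t$, we have $A_s\le\frac12A_{s-1}+11\bar\varepsilon$.*

Since $A_t\le1$, it follows that $A_{2t}\le22\bar\varepsilon+2^{-t}\le23\bar\varepsilon$. A learner cannot form $\pi_s$, which depends on $\theta$. It can, however, imitate the tilt with fresh examples.

LEMMA 8. *For every prior $\mu$ and positive integer $\beta$, there is a learner using $16\beta$ $\eta$-noisy examples whose error on each target $i$ is at most $7\sum_j\pi(j)d(i,j)$, where $\pi(j)\propto\mu(j)e^{-\beta d(i,j)}$.*

Applying this with $\mu=Q_{O_{2t}}$ gives $B_\eta(7t+16\beta)\le7A_{2t}\le161\bar\varepsilon$. Finally, $7t+16\beta\le800t\ell$. ∎

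### 4.2. *Noiseless Examples*

The last two results combine to give the general upper bound.

THEOREM 4 (General UB). *There is an absolute constant $K$ with the following property. Let $\mathsf C,\mathsf C'$ agree to order $r$, let $0<\varepsilon<1$ and $t\ge2\log(1/\varepsilon)$, and let*

$$T\ge K\,t\log\Big(e+\frac1{\varepsilon r^2}\Big).$$

*For every $t$-example learner $L$ for $\mathsf C$ there is a $T$-example learner $L'$ for $\mathsf C'$ with $\operatorname{err}(L',i)\le K(\operatorname{err}(L,i)+\varepsilon)$ for all $i$.*

*Proof.* Take $\eta=\eta_r$ and $n=\lceil800t\log(e+\eta/\varepsilon)\rceil$. A learner can add noise to its own examples. So, for every prior, Proposition 2 and Theorem 3 give

$$B'(4n)\le G'_\eta(4n)\le2B_\eta(n)+\varepsilon\le323\,(B(t)+\varepsilon).$$

Since $\eta\le9/(4r^2)$, we have $\log(e+\eta/\varepsilon)\le2\log(e+1/(\varepsilon r^2))$. Apply Lemma 1. ∎

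The logarithm is necessary, whatever constant is allowed on the error.

THEOREM 5 (General LB). *For each $M\ge1$ there is $\kappa>0$ with the following property. Whenever $\varepsilon r^2\le\kappa$, there are finite spaces $\mathsf C,\mathsf C'$ that agree to order $r$, and an integer $t\ge1/\varepsilon$, such that:*

1. *some $t$-example learner for $\mathsf C$ has error at most $\varepsilon$ on every target;*
2. *every learner for $\mathsf C'$ using at most $\kappa\,t\log(1/(\varepsilon r^2))$ examples has error above $M\varepsilon$ on some target.*

*Proof.* Each concept will carry a message. In $\mathsf C$, one positive example will typically reveal it. In $\mathsf C'$, the message must be read one bit at a time. The following weights hide this difference from the overlaps. Write $w^+$ and $w^-$ for the positive and negative parts of $w$.

LEMMA 9. *For $0<\tau\le1$ there are $p_1,\dots,p_r\in[\tau/(4r^2),1]$ and reals $w_1,\dots,w_r$ such that*

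$$\sum_jw_j=1,\qquad\sum_jw_jp_j^k=0\quad(1\le k<r),\qquad\sum_jw_j^-\le\tau,\qquad\sum_j|w_j|\le2.$$

*Construction.* For a finite set $A$, let $\sigma_p^A$ be $1/p$ times the law of a random subset of $A$ containing each element independently with probability $p$. Put $\sigma_\pm^A=\sum_jw_j^\pm\sigma_{p_j}^A$. These two measures have combined mass at most $8r^2/\tau$. For nonempty $U\subseteq A$ we have $\sigma_p^A\{x\supseteq U\}=p^{|U|-1}$. Therefore

$$(\sigma_+^A-\sigma_-^A)\{x\supseteq U\}=\mathbf 1[\,|U|=1,\ U\subseteq A\,]\qquad(1\le|U|\le r).\tag{4}$$

Let $D=\lfloor\frac12\log_2(1/(4\varepsilon r^2))\rfloor$ and $\tau=1/D$. For small $\kappa$ we have $D\ge1$ and $8M\varepsilon\le1/2$. The index set is $\Lambda=\{0,1\}^D\times\{1,\dots,n\}$, where $n$ will be large. The first coordinate of an index is its *message*. Let $\Lambda_u$ be the set of indices with message $u$. Each domain has three parts.

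The first part consists of $D$ atoms, each of mass $8M\varepsilon/D$. A concept labels the $k$th atom by the $k$th bit of its message.

The second part consists of subsets $x\subseteq\Lambda$, with $c_i(x)=\mathbf 1[i\in x]$. Its measure is

$$\frac\varepsilon4\Big(\sum_u\sigma_+^{\Lambda_u}+\sigma_-^\Lambda\Big)\ \text{ in }\mathsf C,\qquad\frac\varepsilon4\Big(\sum_u\sigma_-^{\Lambda_u}+\sigma_+^\Lambda\Big)\ \text{ in }\mathsf C'.$$

Each point also records its parameter $p_j$ and a *tag*. The tag is $u$ for a summand on $\Lambda_u$, and $*$ for the summand on $\Lambda$. This part has mass at most $2\varepsilon r^2D2^D\le1/2$.

The third part is one point, labelled $0$ by every concept, which takes the remaining mass. By (4), the two spaces agree to order $r$.

*The space $\mathsf C$.* If the sample contains a positive example tagged $u$, predict the bits of $u$ on the atoms. In every other case, and at every other point, predict $0$.

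Each concept has mass at most $\varepsilon/2$ in the second part. A positive example tagged with its message arrives with probability at least $\varepsilon/4$ per draw. The error is therefore at most $\varepsilon/2+8M\varepsilon e^{-\varepsilon t/4}$. This is at most $\varepsilon$ for $t=\lceil(4/\varepsilon)\log(16M)\rceil$.

*The space $\mathsf C'$.* Use the uniform prior and $T\le D/(18M\varepsilon)$ examples. First consider an idealized experiment with the same distribution of points. Under message $u$, each point tagged $u$ or $*$ is labelled by an independent coin whose bias is the point's parameter. Points with other tags are labelled $0$. The first and third parts are labelled as before.

Take two messages that differ only in bit $k$, and use the same points and coins for both. The samples coincide unless atom $k$ is drawn, or the coin of a point tagged with one of the two messages shows $1$. This has probability at most

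$$T\Big(\frac{8M\varepsilon}D+\frac{\varepsilon}{2D}\Big)\le\frac12.$$

So any learner mislabels each atom with average probability at least $1/4$. Its average error on the atoms is at least $2M\varepsilon$.

Now return to the real experiment, and condition on the tags and parameters of the points drawn from the second part. The label vectors given to these points by the $n$ indices in $\Lambda_u$ are independent, and each has the idealized law. Given the points and $u$, the real labels follow the empirical law of these $n$ vectors. There are at most $2^T$ possible vectors. By the law of large numbers, the total variation distance between the real and idealized joint laws of message and sample tends to zero as $n\to\infty$. For large $n$, every learner thus has average error above $M\varepsilon$.

Finally, $D/(18M\varepsilon)\ge\kappa t\log(1/(\varepsilon r^2))$ when $\kappa$ is small enough in terms of $M$. ∎

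Let $m(\varepsilon)$ be the least sample size at which some learner has error at most $\varepsilon$ on every target. Theorems 1, 4 and 5 give the following summary.

COROLLARY 1 (Exact Trade-off). *If two spaces agree to order $r$, then for an absolute constant $K$,*

$$m'(K\varepsilon)\le K\Big(m(\varepsilon)+\log\frac e\varepsilon\Big)\log\Big(e+\frac1{\varepsilon r^2}\Big).$$

*The last factor is optimal up to constants. Moreover, for each $\delta>0$ there is $K_\delta$ such that $r\ge K_\delta\,\varepsilon^{-1/2}$ implies $m'((1+\delta)\varepsilon)\le(1+\delta)m(\varepsilon)+K_\delta$.*

The factor in Theorem 3 is optimal too. For $\eta/\varepsilon$ large, take $r=\lceil3/(2\sqrt\eta)\rceil$, so that $\eta_r\le\eta$. Use the spaces of Theorem 5 with $2M+1$ in place of $M$. Suppose $n\ge t$ examples with noise $\eta$ give error at most $M\varepsilon$ throughout $\mathsf C$. Then Proposition 2 and Lemma 1 give error at most $(2M+1)\varepsilon$ throughout $\mathsf C'$ from $4n$ examples. Hence $n=\Omega(t\log(\eta/\varepsilon))$.

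## 5. RATIONAL CURVES AND SCALING EFFECTS

Following [19], we say that a space has worst case curve $\Theta'(g(t))$ if two conditions hold. Some sequence of learners has error $O(g(t))$ on each fixed target. And every sequence has, on some fixed target, error at least a positive multiple of $g(t)$ for infinitely many $t$.

The exponential case is elementary and depends only on distances.

PROPOSITION 6 (Exponential Boundary). *If a space has countably many concepts up to null sets, then some sequence of learners converges exponentially on each target. Otherwise, every sequence $(L_t)$ has a target with $\limsup_t t\operatorname{err}(L_t,i)\ge1/16$.*

*Proof.* In the first case, enumerate the distinct concepts and output the first consistent one. The error on the $k$th is at most $\sum_{j<k}(1-d(j,k))^t$.

For the second claim, suppose no such target exists. Then $\Lambda$ is the union over $k\ge2$ of the sets $\Lambda^k$ on which the error is at most $1/(16t)$ for all $t\ge k$. If two targets have distance $\rho\in(0,1/k)$, their errors at $t=\lfloor1/\rho\rfloor$ sum to at least $\rho(1-\rho)^t>1/(8t)$. So distinct concepts in $\Lambda^k$ are at least $1/k$ apart. By Markov's inequality, $k$ labels then identify each of them with probability at least $7/8$. Fano's inequality shows that there are finitely many. ∎

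The first claim applies to countable dense chains. The lower bound stated for those chains in [19, Theorem 5] therefore cannot hold for targets inside the chain. We do not use that theorem.

Theorem 4 with $\varepsilon=1/t$ transfers a rate $O(t^{-\alpha})$, $0<\alpha\le1$, to a rate $O(((\log t)/t)^\alpha)$ in any isometric space. So distances also determine power-law exponents. Rational convergence itself behaves differently.

THEOREM 7 (No Finite Order Boundary). *For every $r$ there are spaces that agree to order $r$ and have worst case curves $\Theta'(1/t)$ and $\Theta'((\log t)/t)$.*

*Proof.* Use Lemma 9 with $\tau=1$. Let $N_k=\{1,\dots,2^k\}$ and $\Lambda=\prod_{k\ge k_0}N_k$. Block $k$ of the domain consists of the subsets $x\subseteq N_k$, with $c_i(x)=\mathbf 1[i_k\in x]$. Give it measure

$$4^{-k}\Big(\sum_{j\in N_k}\delta_{\{j\}}+\sigma_-^{N_k}\Big)\ \text{ in }\mathsf C,\qquad4^{-k}\sigma_+^{N_k}\ \text{ in }\mathsf C',$$

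where $\delta_{\{j\}}$ is a unit mass at the singleton $\{j\}$. For large $k_0$ the total mass is below one. Put the rest on a point labelled $0$. By (4), the spaces agree to order $r$ in every block.

In $\mathsf C$, a positive singleton in block $k$ reveals $i_k$. Predicting $0$ in each block until one appears gives error at most

$$\sum_k2\cdot4^{-k}e^{-t4^{-k}}=O(1/t).$$

Proposition 6 gives the matching lower bound, and Theorem 4 gives the upper bound for $\mathsf C'$.

For the lower bound in $\mathsf C'$, draw the coordinates $i_k$ independently and uniformly. Block $k$ has mass at most $8r^24^{-k}$. So $t_k=\lfloor k4^k/(32r^2)\rfloor$ examples carry at most $k/4$ bits about $i_k$. By Fano's inequality, for $k\ge4$ any guess of $i_k$ fails with probability at least $1/2$.

Different values of $i_k$ are at distance at least $2\cdot4^{-k}$ within the block, since this holds in $\mathsf C$. Let $q_k(i)$ be the probability that the hypothesis for target $i$ at size $t_k$ has error at least $4^{-k}$. Then $\mathrm E_iq_k(i)\ge1/2$. As $q_k\le1$, Fatou's lemma gives one target with $\limsup_kq_k(i)\ge1/2$. Since $4^{-k}=\Theta((\log t_k)/t_k)$, the result follows. ∎

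Schuurmans attributed the contrast observed in [7] to the scale at which the curves were measured. Theorem 1 supports this view for optimal learners. Consider networks on $n$ inputs that apply an arbitrary Boolean function to $k$ threshold units $\mathbf 1[w\cdot x\ge b]$. Require $\|w\|_2=1$ and $\|w\|_\infty\le\omega_n$, where $\omega_n\to0$. We compare uniform inputs on $\{-1,1\}^n$ with uniform inputs on $[-\sqrt3,\sqrt3]^n$.

COROLLARY 2 (Binary and Continuous Inputs). *For fixed $k$ and $\delta\in(0,1)$ there are $n_0,t_0$ such that the following holds for all $n\ge n_0$ and $t\ge t_0$. Every $t$-example learner for either input distribution is matched by a $\lceil(1+\delta)t\rceil$-example learner for the other, with error at most $\delta$ larger on every network.*

*Proof.* For fixed $r$, the two spaces agree to order $r$ within some $\xi_n\to0$. Otherwise, take a sequence of offending $r$-tuples. Pass to a subsequence on which the Gram matrices of the $rk$ weight vectors converge and the thresholds converge in $[-\infty,\infty]$. By Lindeberg's central limit theorem, the $rk$ linear forms have the same Gaussian limit under both distributions. Its coordinates have no atoms, so the two label laws also have a common limit. This is a contradiction.

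Now apply Theorem 1 with $\delta/2$, choosing first $r$ and then $n$ large. ∎

Thus a difference in optimal behavior between these inputs can appear only at errors that tend to zero with $n$.

## 6. DISCUSSION AND RESEARCH DIRECTIONS

The doubt expressed in [19] is justified for every theory that examines a bounded number of concepts at a time. Such a theory must lose a logarithm, and cannot recognize rational convergence. The obstacle disappears once about $\varepsilon^{-1/2}$ concepts are examined together, however large the class and the sample may be.

Theorem 1 also applies to pseudorandom inputs. If $\mathrm P'$ gives each intersection of at most $r$ concepts its $\mathrm P$-probability to within $4^{-r}\xi$, then the spaces agree to order $r$ within $\xi$. Their optimal curves are then close even for $t\gg1/\xi$, and even if the learner can tell the distributions apart.

Some limitations remain. We have identified the data that determine a learning curve, but have not expressed the curve in closed form. The transferred learner comes from a minimax argument and need not be efficient. The term $1/r+\xi$ for approximate agreement has no matching lower bound here. It would be useful to know the exact dependence on the tolerance, since empirical overlaps are never known exactly.

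## APPENDIX A: PROOFS OF LEMMAS

*Proof of Lemma 1.* Regard learners as the $[0,1]$-valued elements of $L^\infty((\mathrm P\times\text{counting measure})^T\times\mathrm P)$. This set is convex and weak-* compact. Each $\operatorname{err}(\cdot,i)$ is affine and continuous on it.

For finite $U\subseteq\Lambda$, the attainable error vectors form a compact convex subset of $\mathbb R^U$. Suppose it misses $\{y:y_i\le\varphi(i)\text{ for all }i\in U\}$. A strictly separating functional can be taken with nonnegative coefficients. After normalization it is a prior that violates the hypothesis. So every finite set of the closed constraints $\operatorname{err}(L,i)\le\varphi(i)$ can be met. By compactness, all can be met at once. ∎

*Proof of Lemma 2.* Replace the uses of $Z$ by uses of $Z'$ one at a time. At a given step, let $W$ be the other $s-1$ observations. The chain rule gives

$$I(\theta;V\mid W,Z)=I(\theta;V\mid W)+\mathrm E\mathcal J_Z(Q_{W,V})-\mathrm E\mathcal J_Z(Q_W).$$

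With $\Delta=\mathcal J_{Z'}-\mathcal J_Z$, the step changes this quantity by $\mathrm E\Delta(Q_{W,V})-\mathrm E\Delta(Q_W)$. The concave part of $\Delta$ contributes at most $0$, and the other part at most $\omega$. ∎

*Proof of Lemma 3.* First let $\xi=0$. Put $k=\lfloor r/4\rfloor+1$, write $1-2p=\cos\phi$, and let

$$R(p)=\Big(\frac{\sin k\phi}{k\sin\phi}\Big)^4.$$

This is a polynomial in $p$ of degree at most $r$, with $R(0)=R(1)=1$. Thus $v$ divides $1-R$, and $F=\Phi[1-R]$ is a polynomial of degree at most $r$. Also $0\le R\le\min\{1,(4k^2v)^{-2}\}$, and $v(s)\ge s/2$ on $[0,1/2]$. Hence

$$0\le h-F=\Phi[R]\le2\int_0^\infty\min\{1,(2k^2s)^{-2}\}\,ds=\frac2{k^2}\le\frac{32}{r^2}.$$

So $J_\eta(p)$ exceeds the polynomial $F(\eta+(1-2\eta)p)-h(\eta)$ by an amount in $[0,32/r^2]$. At $p=Q(x)$ this polynomial has the same mean in both spaces, because the first $r$ moments of $Q(x)$ are averages of overlaps.

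For general $\xi$, draw $r$ indices independently from $Q$, and let $\hat p$ be their mean label at $x$. Put $p=Q(x)$. By (2), both $J_\eta$ and $h-J_\eta$ are concave. For $0<p<1$, therefore,

$$0\le J_\eta(p)-\mathrm EJ_\eta(\hat p)\le h(p)-\mathrm Eh(\hat p)=\mathrm E\,\mathrm{KL}(\hat p\,\|\,p)\le\frac{\mathrm E(\hat p-p)^2}{v(p)}=\frac1r.$$

For $p\in\{0,1\}$ the difference is zero. Finally, $J_\eta(\hat p)$ is a $[0,1]$-valued function of $r$ labels. Its means in the two spaces differ by at most $\xi$. ∎

*Proof of Lemma 4.* Put $z=(1-2p)^2$ and $\gamma=1-2\eta$. The power series of $h$ about $1/2$ gives

$$\frac{J_\eta(p)}{1-z}=\sum_{j\ge1}\gamma^{2j}\,\frac{1+z+\dots+z^{j-1}}{2j(2j-1)}.$$

For $0<\gamma<1$ this converges uniformly on $z\in[0,1]$. A finite signed measure that annihilates all these functions annihilates every coefficient of the series in $\gamma$. It then annihilates all polynomials, and so is zero. By the Hahn–Banach theorem, the functions span a dense subspace of $C[0,1]$. Now approximate $\min(p,1-p)/(1-z)=1/(2+2\sqrt z)$, which is continuous and at least $1/4$, to within $\rho/4$. ∎

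*Proof of Lemma 5.* Here $k=\lfloor r/2\rfloor$ and $a=1/(4k^2)$. Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$, and put

$$R=\frac34\cdot\frac v{v+a}\Big(1-\frac{\mathsf T_k(1-8v)}{\mathsf T_k(1+8a)}\Big).$$

The last factor vanishes at $v=-a$. Thus $R/v$ is a polynomial of degree $k-1$ in $v$, and of degree at most $r-2$ in $p$. So $\Phi[R]$ has degree at most $r$. We have $|\mathsf T_k(1-8v)|\le1$ and $\mathsf T_k(1+8a)\ge1+8ak^2=3$. The last factor therefore lies in $[2/3,4/3]$. ∎

*Proof of Lemma 6.* By (2),

$$J_\eta-\tfrac12h=\Phi\Big[\frac v{v+a}-\tfrac12\mathbf 1[v\ge a]\Big]-\tfrac12\Phi\big[\mathbf 1[v<a]\big].$$

The first term is concave. The set $\{v<a\}$ has length at most $4a\le12\eta$, so the second term lies in $[-6\eta,0]$.

Let $S'$ consist of $4t$ $\eta$-noisy examples. Let $S$ consist of $4t$ noiseless examples, each erased with probability $1/2$. Let $V$ consist of $t$ examples with noise $1/4$; these can be simulated from $\eta$-noisy ones. By (2), $v/2\le J_{1/4}\le2v/3$. Hence (1) and Lemma 2 give

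$$\frac t4G_\eta(5t)\le I(\theta;V\mid S')\le I(\theta;V\mid S)+24t\eta\le\frac t3G(S)+24t\eta.$$

By Hoeffding's inequality, $G(S)\le2B(t)+\frac12e^{-t/2}$. The lemma follows. ∎

*Proof of Lemma 7.* Given $\theta$ and $O_s$, draw $\hat\theta$ from $\pi_s$. Let $Y$ be the vector of true labels of the $s$ points of $O_s$ outside $W$. We prove three claims, writing $H$ for Shannon entropy.

P1. $\beta A_s\le2\beta\bar\varepsilon+H(Y\mid O_s,\hat\theta)$.

Let $\mu=Q_{O_s}$. The distribution $\pi_s$ minimizes $\beta\sum_j\lambda(j)d(\theta,j)+\mathrm{KL}(\lambda\|\mu)$ over distributions $\lambda$. Compare it with $\lambda=Q_{O_s,Y}$ and take expectations:

$$\beta A_s+\mathrm E\,\mathrm{KL}(\pi_s\|\mu)\le\beta G(O_s,Y)+H(Y\mid O_s).$$

Since $s\ge t$, we have $G(O_s,Y)\le G(t)\le2\bar\varepsilon$. Since $Y$ is a function of $(\theta,O_s)$,

$$\mathrm E\,\mathrm{KL}(\pi_s\|\mu)\ge I(\theta;\hat\theta\mid O_s)\ge I(Y;\hat\theta\mid O_s).$$

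Subtracting proves P1.

P2. *At each of the $s$ points, the probability $\alpha$ that $c_{\hat\theta}$ disagrees with $c_\theta$ is at most $2A_{s-1}$.*

By symmetry, consider the last point $x$. Condition on $\theta$, $O_{s-1}$ and $x$, and put $p=\pi_{s-1}\{j:c_j(x)\ne c_\theta(x)\}$. The distribution $\pi_s$ is $\pi_{s-1}$ reweighted by the likelihood of the last label. If that label is correct, the new mass of this set is at most $p$. If it is flipped, the new mass is

$$\frac{(1-\eta)p}{(1-\eta)p+\eta(1-p)}\le\frac p\eta.$$

The mean new mass is thus at most $2p$. Since $\mathrm Ep=A_{s-1}$, P2 follows.

P3. $H(Y\mid O_s,\hat\theta)\le s\,(6\alpha\ell+200\bar\varepsilon)$.

Fix one of the $s$ points $x$. Let $E$ be the event $c_{\hat\theta}(x)\ne c_\theta(x)$. Let $F$ be the event that $g(x)$, $c_{\hat\theta}(x)$ and the noisy label are not all equal. The pair $(O_s,\hat\theta)$ determines $\mathbf 1_F$, and together with $\mathbf 1_E$ it determines the true label. By subadditivity, it suffices to bound $H(\mathbf 1_E\mid\mathbf 1_F)$.

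On $F$, one of the three bits is wrong, so $\Pr(F)\le100\eta+\alpha$. On $E\setminus F$, all three are wrong. The flip is independent of the error of $g$ at $x$, so $\Pr(E\setminus F)\le\min(\alpha,99\eta^2)$.

For every $u>0$ we have $h(q)\le q\log(e/q)\le q\log(1/u)+u$. Use $u=\bar\varepsilon/\eta$ on $F$, and $u=\bar\varepsilon$ off $F$. This gives

$$H(\mathbf 1_E\mid\mathbf 1_F)\le\alpha\ell+(100\bar\varepsilon+\alpha)+\min(\alpha,99\eta^2)\log(1/\bar\varepsilon)+\bar\varepsilon.$$

If $\eta\ge\bar\varepsilon^{3/4}$, then $\log(1/\bar\varepsilon)\le4\ell$ and the third term is at most $4\alpha\ell$. Otherwise it is at most $99\bar\varepsilon^{3/2}\log(1/\bar\varepsilon)\le99\bar\varepsilon$. Since $\ell\ge1$, this proves P3.

Combining the claims with $s\le2t$ and $\beta\ge48t\ell$ gives

$$A_s\le2\bar\varepsilon+\frac{2t}\beta\big(12\ell A_{s-1}+200\bar\varepsilon\big)\le\tfrac12A_{s-1}+11\bar\varepsilon.\qquad∎$$

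*Proof of Lemma 8.* Let $N(j)$ count the examples whose labels disagree with $c_j$. Output a concept drawn from $\lambda(j)\propto\mu(j)e^{-N(j)/2}$.

Fix the target $i$. Write $d=d(i,\cdot)$ and $\Delta=(N-N(i))/2$, and use angle brackets for averages over indices. For $\eta\le1/4$ we have $(1-\eta)e^{-1/2}+\eta e^{1/2}\le7/8$. With $16\beta$ examples it follows that

$$\mathrm E\Delta\le8\beta d,\qquad\mathrm Ee^{-\Delta}\le e^{-2\beta d}.$$

The distribution $\lambda$ minimizes $\langle\Delta\rangle+\mathrm{KL}(\cdot\|\mu)$. Comparing it with $\pi$, and using the definition of $\pi$, gives

$$\langle\Delta-\beta d\rangle_\lambda+\mathrm{KL}(\lambda\|\pi)\le\langle\Delta-\beta d\rangle_\pi.$$

The variational formula for relative entropy gives

$$\langle2\beta d-\Delta\rangle_\lambda-\mathrm{KL}(\lambda\|\pi)\le\log\langle e^{2\beta d-\Delta}\rangle_\pi.$$

The first right side has mean at most $7\beta\langle d\rangle_\pi$. By Jensen's inequality, the second has mean at most $0$. Adding gives $\mathrm E\langle d\rangle_\lambda\le7\langle d\rangle_\pi$. ∎

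*Proof of Lemma 9.* Put $b=\tau/(4r^2)$ and

$$q(p)=\mathsf T_{r-1}\Big(\frac{1+b-2p}{1-b}\Big).$$

Choose $b=p_1<\dots<p_r=1$ with $q(p_j)=(-1)^{j-1}$. Let $w_j$ be the value at $0$ of the $j$th Lagrange basis polynomial for these nodes. Then $\sum_jw_jf(p_j)=f(0)$ for every polynomial $f$ of degree below $r$. This gives the stated identities.

The sign of $w_j$ is $(-1)^{j-1}$. Since $\sqrt b\le1/4$,

$$\sum_j|w_j|=q(0)=\cosh\big(2(r-1)\operatorname{artanh}\sqrt b\,\big)\le\cosh\big(\tfrac{16}{15}\sqrt\tau\big)\le1+\tau.$$

Both inequalities of the lemma follow, because $\sum_jw_j=1$. ∎
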